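# How Many Steps Does the Constant-noise Flow-matching Sampler Need? Sharp Wasserstein Rates for Arbitrary Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for flow matching on intrinsically low-dimensional data use a stochastic sampler with constant noise, uniform steps and early stopping. They prescribe at least $\varepsilon^{-50}$ steps for Wasserstein accuracy $\varepsilon$. We determine the true number. Up to logarithmic factors, $\varepsilon^{-\gamma}$ steps are necessary and sufficient for $\mathbb W_p$-accuracy $\varepsilon$ uniformly over all distributions on $[0,1]^D$. For the linear schedule,

$$\gamma=\frac52\quad(1\le p\le2),\qquad \gamma=\frac{3p+4}{p+2}\quad\Big(2\le p\le\tfrac{1+\sqrt{17}}2\Big),\qquad\gamma=p\quad\Big(p\ge\tfrac{1+\sqrt{17}}2\Big).$$

For the variance-preserving schedule, $\gamma=\max(p,2)$. The fractional exponents arise because discretization moves mass from narrow modes to wide ones, and constant noise carries this mass far beyond the current smoothing scale. As a consequence, with the linear schedule and $p\le2$, the statistical rate $n^{-1/d}$ is attained in $\widetilde{\mathcal O}(n^{5/(2d)})$ steps for every $d$ above the Wasserstein dimension of the data.

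## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo et al., 2025) learns a velocity field that carries Gaussian noise to data. The field can drive an ordinary differential equation or a stochastic differential equation (SDE) with the same marginals (Ma et al., 2024; Singh and Fischer, 2024). Chakraborty, Berthet and Bartlett (2026) use the SDE with a constant noise level. They prove that flow matching learns any distribution on $[0,1]^D$ at the rate $n^{-1/d}$ in $\mathbb W_p$, for every $d$ above its Wasserstein dimension. For the linear schedule and $p=1$, their theorem takes $n^{50/d}$ sampling steps. How much of this cost is real?

Existing discretization theory does not answer the question.

- Bounds for rough data are typically in Kullback–Leibler (KL) divergence or total variation (Chen et al., 2023; Li and Yan, 2025; Gentiloni Silveri et al., 2026). The closest is that of Liu et al. (2025), who treat stochastic interpolants with constant noise. Converting such bounds to $\mathbb W_p$ ignores how far the misplaced mass travels.
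- First-order Wasserstein rates are known under regularity assumptions (Pfarr et al., 2026; Stéphanovitch, 2026), and Hurault et al. (2026) study how the leading error depends on the noise level. Empirical measures lack this regularity, and the stopping time must be tuned jointly with the step size.

The constant-noise sampler poses a particular difficulty. With the linear schedule, the smoothing scale is of order $\beta$ for a time of order $\beta$. During this time a particle can diffuse a distance $\sqrt\beta\gg\beta$. The end of the trajectory is therefore a long run of the unadjusted Langevin algorithm on a landscape with no mixing guarantee.

**Summary of Contributions**

- **The sharp exponent for every $p\ge1$.** We prove matching bounds for a family of schedules containing the linear and variance-preserving (VP) ones. The upper bound assumes only bounded support.
- **A lower bound for every stopping time.** The hard targets are one-dimensional, and the error is present with the exact velocity field.
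- **Generalization with few steps.** We keep the statistical rate of Chakraborty et al. (2026) and reduce their step count from $n^{50/d}$ ($p=1$) and $n^{64/d}$ ($p=2$) to $\widetilde{\mathcal O}(n^{5/(2d)})$.

## 2 Background and Problem Setting

### 2.1 Notations and Definitions

The step size $h$ is always sufficiently small, and $\ell=\log(1/h)$. Constants in $\lesssim$ and $\asymp$ depend only on $D$, $p$ and the parameters $\sigma,\kappa$ below. We write $A\precsim B$, or $A=\widetilde{\mathcal O}(B)$, if $|A|\lesssim\ell^CB$ for such a constant $C$.

A quantity is *negligible*, written $h^\infty$, if it is $\mathcal O(h^j)$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We identify measures with their densities. The map $\mathscr T_M$ sends the law of $X$ to the law of $X\mathbf 1\{|X|\le M\}$.

### 2.2 Flow-matching

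Fix $\kappa\in[1/2,1]$ and let
$$\beta_t=(1-t)^\kappa(1+t)^{1-\kappa}.$$
The linear schedule is $\kappa=1$ and the VP schedule is $\kappa=1/2$. For independent $Z_1\sim\mu$ and $Z_0\sim\mathcal N(0,I_D)$, let $\rho_t$ be the density of $Z_t=tZ_1+\beta_tZ_0$. Put $s_t=\nabla\log\rho_t$. The velocity field is
$$v_\mu(x,t)=\mathbb E[\dot Z_t\mid Z_t=x]=\frac{\dot\beta_t}{\beta_t}x+\Big(1-\frac{t\dot\beta_t}{\beta_t}\Big)\mathbb E[Z_1\mid Z_t=x].\tag{1}$$
It satisfies $\partial_t\rho+\operatorname{div}(\rho v_\mu)=0$.

**Stochastic Sampling.** Fix $\sigma>0$ and put $\lambda=\sigma^2/2$. The SDE with noise level $\sigma$ and drift $F=v_\mu+\lambda s$ has marginals $\rho_t$. One has $F_t(x)=a_tv_\mu(x,t)-b_tx$, where
$$b_t=\frac{\lambda}{1+(2\kappa-1)t}\Big(\frac{1+t}{1-t}\Big)^{2\kappa-1},\qquad a_t=1+tb_t.$$
Let $t_k=kh$ and $t_N=1-\delta$, with $h\le\delta\le1/2$. The sampler of Chakraborty et al. (2026) freezes $a_t\hat v$ on each step and integrates the rest exactly:
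$$X_{k+1}=e^{-B(t_k,t_{k+1})}X_k+u_ka_{t_k}\hat v(X_k,t_k)+\sqrt{2\lambda h_k}\,g_k.\tag{2}$$
Here $X_0,g_0,g_1,\dots$ are independent standard Gaussians, and
$$B(t,t')=\int_t^{t'}b,\qquad u_k=\int_{t_k}^{t_{k+1}}e^{-B(t,t_{k+1})}dt,\qquad h_k=\int_{t_k}^{t_{k+1}}e^{-2B(t,t_{k+1})}dt.$$
The law of $X_N$ is denoted by $\hat P_{1-\delta}(\hat v)$. The excess flow-matching loss is
$$\mathcal E_\mu(\hat v)=\sum_{k<N}h\int|\hat v(\cdot,t_k)-v_\mu(\cdot,t_k)|^2\,d\rho_{t_k}.$$

### 2.3 Intrinsic Data Dimension

Let $\mathscr N_\epsilon(\mu,\tau)$ be the least number of $\epsilon$-balls covering a set of $\mu$-mass at least $1-\tau$.

**Definition 1** (Weed and Bach, 2019). The upper Wasserstein dimension of $\mu$ is
$$d_p^*(\mu)=\inf\Big\{d>2p:\ \limsup_{\epsilon\downarrow0}\frac{\log\mathscr N_\epsilon(\mu,\epsilon^{dp/(d-2p)})}{\log(1/\epsilon)}\le d\Big\}.$$

Let $P_n$ be the empirical measure of $n$ independent draws from a law $P_{\rm data}$ on $[0,1]^D$. We use the following consequence of Weed and Bach (2019), also recorded by Chakraborty et al. (2026). For $d>d_p^*(P_{\rm data})$ and large $n$, with probability at least $1-\xi$,
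$$\mathbb W_p(P_n,P_{\rm data})\lesssim n^{-1/d}+n^{-\frac1{2p}}\log^{\frac1{2p}}(1/\xi).\tag{3}$$
Here and in Corollary 3, constants may also depend on $d$ and $P_{\rm data}$.

## 3 A Proof of Concept Example

This section is heuristic. Appendix C makes it rigorous.

Take the linear schedule. Near $t=1$, the sampler is essentially the unadjusted Langevin algorithm. To first order, its equilibrium is $\rho(1+h\psi)$, where
$$\psi=\tfrac\lambda2\big(\operatorname{div}s+\tfrac12|s|^2\big),\qquad\int\psi\,d\rho=-\tfrac\lambda4\int|s|^2d\rho.\tag{4}$$
A mode of width $w$ therefore loses a fraction of order $\eta=h/w^2$ of its weight relative to flatter regions.

Place modes of widths $w$ and $2w$ at distance $\sqrt w$, and connect them by a broad background. They exchange mass during the last $w$ units of time, at a transport cost of $\eta\sqrt w$. Stopping earlier costs $w$. The two costs agree when $h=w^{5/2}$.

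For $p>2$, it is worse to thin the background to mass $\eta$. The modes then equilibrate only if they lie within distance $\sqrt{\eta w}$. However, the misplaced mass must now cross an almost empty gap, at cost $\sqrt{\eta w}\,\eta^{1/p}$. This equals $w$ when $h=w^{(3p+4)/(p+2)}$.

## 4 Theoretical Analyses

### 4.1 Main Result and Inference

Put $\bar p=\max(p,2)$ and
$$\gamma_0=2+\Big(2-\frac1\kappa\Big)\frac{\bar p}{\bar p+2},\qquad\gamma=\max(p,\gamma_0).$$

**Theorem 2 (Main Theorem).** *Fix $D\ge1$, $p\ge1$, $\sigma>0$ and $\kappa\in[1/2,1]$. There is a constant $C$ for which the following hold.*

*(a) Let $\varepsilon$ be small, $\delta\asymp\varepsilon^{1/\kappa}$ and $h\ell^C\le\varepsilon^\gamma$. Then every probability measure $\mu$ on $[0,1]^D$ satisfies*
$$\mathbb W_p\big(\hat P_{1-\delta}(v_\mu),\mu\big)\lesssim\varepsilon.$$

*(b) For every small $h$ and every $\delta$, there is a $\mu$ supported on an edge of $[0,1]^D$ with*
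$$\mathbb W_p\big(\hat P_{1-\delta}(v_\mu),\mu\big)\ge h^{1/\gamma}\ell^{-C}.$$
*The same bound holds with probability $1-o(1)$ if $v_\mu$ is replaced by the empirical field $v_{P_n}$ of $n\ge h^{-5}$ draws from $\mu$.*

Thus $\inf_\delta\sup_\mu\mathbb W_p(\hat P_{1-\delta}(v_\mu),\mu)=h^{1/\gamma}$ up to logarithmic factors.

**Inference for Learned Velocity Fields.** The upper bound is uniform in $\mu$, so it applies to $P_n$.

**Corollary 3.** *Let $d>d_p^*(P_{\rm data})$, $\delta\asymp n^{-1/(\kappa d)}$, $h\ell^C\le n^{-\gamma/d}$ and $M=2\sqrt D$. For large $n$, with probability at least $1-\xi$, every measurable $\hat v$ with $\mathcal E_{P_n}(\hat v)\le n^{-2(p+1)/d}$ satisfies*
$$\mathbb W_p\big(P_{\rm data},\mathscr T_M(\hat P_{1-\delta}(\hat v))\big)\lesssim n^{-1/d}+n^{-\frac1{2p}}\log^{\frac1{2p}}(1/\xi).$$

Chakraborty et al. (2026) show that empirical risk minimization over ReLU networks of polynomial size reaches any polynomially small excess loss. Hence $\widetilde{\mathcal O}(n^{\gamma/d})$ steps suffice for their estimator. For $d\ge5\gamma$, Theorem 2(b) shows that the exact empirical field needs this many steps in the worst case, up to logarithms.

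**Comparison with Existing Bounds.** The table lists the exponent of $1/\varepsilon$ in the number of steps. Its second row applies Pinsker's inequality and truncation to a KL bound of order $\sum_kh^2\beta_{t_k}^{-4}$, the leading term in Liu et al. (2025).

| | Linear, $p=1$ | Linear, $p=2$ | VP, $p=1$ | VP, $p=2$ |
|---|---|---|---|---|
| Chakraborty et al. (2026) | 50 | 64 | 68 | 82 |
| KL bound and Pinsker | 5 | 7 | 4 | 6 |
| Theorem 2 (sharp) | 5/2 | 5/2 | 2 | 2 |

**Choice of Schedule.** The exponent $\gamma_0$ increases with $\kappa$. With constant noise, the VP schedule is therefore polynomially faster in the worst case than the linear one whenever $p<(1+\sqrt{17})/2$.

### 4.2 Proof Sketch

**Modified Density.** We compare the sampler with $\rho_t(1+h\psi_t)$. Modified densities are classical in weak error analysis (Talay and Tubaro, 1990; Debussche and Faou, 2012), where long times are usually handled through ergodicity. We instead reweight paths. Up to logarithms, the weights stay within $h/\beta_t^2$ of one and reproduce the modified marginals (Lemma 7).

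**Displacement of Paths.** The forward–backward martingale decomposition (Lyons and Zheng, 1988; see Naor et al., 2006, for Markov chains) removes the singular drift. It bounds the change of a test function along a path using only its local Lipschitz constant (Lemma 10).

**From Test Functions to Transport.** The next lemma supplies test functions whose local Lipschitz constant varies slowly. It is a nonlinear relative of the comparison between $\mathbb W_2$ and $\dot H^{-1}$ (Peyre, 2018).

**Lemma 4.** *Let $\nu,\nu'$ be probability measures on a compact set $\mathcal K\subset\mathbb R^D$. There are functions $\phi$ and $G$ on $\mathcal K$ such that $G$ is $1$-Lipschitz, $0\le G\le\operatorname{diam}\mathcal K$, $|\phi|\le(\operatorname{diam}\mathcal K)^p$, and*
$$|\phi(x)-\phi(y)|\lesssim|x-y|\big(G(x)+|x-y|\big)^{p-1},\qquad\mathbb W_p^p(\nu,\nu')\le\int\phi\,d(\nu-\nu')-\int G^p\,d(\nu\wedge\nu').$$

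**Lower Bounds.** A point mass rules out stopping too early or too late. The example of Section 3 gives the exponent $\gamma_0$. Two separated modes give the exponent $p$.

## 5 Conclusion and Discussions

The worst-case step exponent of the constant-noise sampler depends only on $p$ and on how fast the schedule vanishes. It is far smaller than earlier analyses suggest, and it is already attained by data on a line segment.

The result has three limitations. The constants and logarithmic powers are not tracked in $D$ or $\sigma$. The hard target depends on $h$ and $\delta$. Finally, the lower bound concerns the sampler (2), so it does not exclude gains from graded grids, vanishing noise or other integrators.

# Appendices

## A Supporting Results for the Sampler

### A.1 Setting

To cover the lower bounds as well, we allow $\mu=\mu_0*\mathcal N(0,w^2I_D)$ with $\int e^{|y|^2}d\mu_0\le e^{2D}$. The upper bound uses $w=0$. Write $v=v_\mu$, and let a subscript $k$ denote time $t_k$. Let $X_k$ follow (2) with $\hat v=v$, with law $q_k$ and transition kernel $Q_k$. Define
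$$\omega_t=\beta_t+w,\qquad\tau_t=\omega_t^{1/\kappa},\qquad\eta_t=\frac h{\omega_t^2},\qquad\varsigma_t=\frac h{1-t},\qquad\vartheta_t=\varsigma_t\big(\sqrt{1-t}+\omega_t\big).$$
These change by bounded factors over one step. Throughout Appendix A we assume
$$0\le w\le h^{3/8},\qquad\beta_N\ge c_0\sqrt h,\qquad\eta_N\le\ell^{-C_0},\qquad\eta_N\lesssim\omega_N/\sqrt{\tau_N}.\tag{S}$$
The constant $c_0$ is fixed in Section C.1. The constant $C_0$ is large enough that $\sqrt{\eta_N}$ times any logarithmic factor below is $o(1)$.

For $t\le t_N$, (S) implies
$$\omega^2\lesssim\tau\lesssim\omega,\qquad1-t\le\tau,\qquad\eta^3\lesssim\frac h\tau\lesssim\eta\wedge\varsigma,\qquad\frac{\eta^2}\omega+\frac h{\beta^2}\lesssim\frac\eta{\sqrt{1-t}}.\tag{5}$$
The last bound uses $1-t\le\beta$ and $\omega^4\lesssim\beta^3$. Also $\sum_k\varsigma_k\lesssim\ell$.

Define the sets $\mathcal G_t(a)=\{x:\rho_t(x)\ge e^{-a\ell^2}\}$. By sub-Gaussianity, $\rho_t(\mathcal G_t(1/2)^c)=h^\infty$.

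**Lemma 5.** *On $\mathcal G_t(4)$ we have $|x|\lesssim\ell$, $|s|\lesssim\ell/\omega$, and, for each fixed $j$,*
$$|\nabla^j\rho|\precsim\frac\rho{\omega^j},\qquad|\nabla^j(\rho v)|\precsim\frac{\omega^{1-j}\rho}\tau,\qquad|\partial_t\nabla^j(\rho v)|\precsim\frac{\omega^{1-j}\rho}{\tau(1-t)}.$$
*If $x\in\mathcal G_t(3)$, $|y-x|\le\omega/\ell^2$ and $|t'-t|\le h$, then $\rho_{t'}(y)/\rho_t(x)\in[1/2,2]$.*

*Proof.* Put $\varpi=(\beta^2+t^2w^2)^{1/2}\asymp\omega$. Then $Z_t=tY+\varpi g$, with independent $Y\sim\mu_0$ and standard Gaussian $g$, and $v=\mathbb E[Y+\dot\varpi g\mid Z_t]$. Bayes' formula gives
$$\mathbb E\big[e^{|Y|^2+|g|^2/2}\mid Z_t=x\big]\lesssim\varpi^{-D}/\rho_t(x).$$
So on $\mathcal G_t(4)$, the $j$-th conditional moment of $|Y|+|g|$ is $\mathcal O(\ell^j)$.

Differentiate the Gaussian kernel. Each quantity in the display of the lemma, divided by $\rho$, becomes a conditional expectation of a polynomial in $(Y,g)$. The coefficients have the stated sizes because $1+|\dot\varpi|\lesssim\omega/\tau$ and $|\ddot\varpi|\lesssim\omega/(\tau(1-t))$.

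The continuity equation gives $|\partial_t\log\rho|\precsim1/\tau$. Integrating this and the bound on $s$ proves the last claim, by a continuity argument. ∎

The same representation shows that every fixed $\rho_t$-moment of these ratios is at most a power of $1/h$. Hence restricting integrals of their products to $\mathcal G_t(2)$ has a negligible effect.

We can rewrite (2) as
$$X_{k+1}=X_k+u_kF_k(X_k)+j_kX_k+\sqrt{2\lambda h_k}\,g_k,\qquad j_k=-\int_{t_k}^{t_{k+1}}(b_t-b_{t_k})e^{-B(t,t_{k+1})}dt.\tag{6}$$
We have $\lambda\le b_t\lesssim1/\beta_t$ and $0\le\dot b_t\lesssim\beta_t^{-2}$. Thus $u_k$ and $h_k$ equal $h(1+\mathcal O(h/\beta_k))$, where $h/\beta_k\le\varsigma_k$, and $0\le-j_k\lesssim h^2/\beta_k^2$. Consequently $Q_k(x,\cdot)=\mathcal N(x+h_kf_k(x),2\lambda h_kI_D)$, where
$$|f_k-F_k|\precsim h/\beta_k^2\quad\text{and}\quad|f_k|\precsim1/\omega_k\qquad\text{on }\mathcal G_k(2).\tag{7}$$

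### A.2 One-step Expansion

For a drift $f$, put $A_j^f\phi(x)=(f(x)\cdot\nabla_y+\lambda\Delta_y)^j\phi(y)|_{y=x}$. Let $A_j^{f*}$ be its formal adjoint.

Call $\phi$ *$L$-regular at step $k$* if the function $L$ and the derivatives of $\phi$ of orders $1$ to $6$ are bounded by a fixed power of $1/h$, and
$$|\nabla^j\phi(y)|\precsim\omega_k^{1-j}L(x)\qquad\text{for }x\in\mathcal G_k(2),\ |y-x|\le\omega_k/\ell^2,\ 1\le j\le6.$$

**Lemma 6.** *Let $Q(x,\cdot)=\mathcal N(x+uf(x),2\lambda uI_D)$, with $u\asymp h$ and $|f|\precsim1/\omega$ on $\mathcal G_k(2)$.*

*(a) If $\phi$ is $L$-regular and $m\le3$, then on $\mathcal G_k(2)$,*
$$Q\phi=\sum_{j<m}\frac{u^j}{j!}A_j^f\phi+\widetilde{\mathcal O}(\omega\eta^mL)+h^\infty.$$

*(b) Let $y\in\mathcal G_k(1)$ and $m\le4$. Let $\pi$ be supported in $\mathcal G_k(2)$, with polynomially bounded $L^1$ norm. Suppose that $|\nabla^j\pi|\precsim S\omega^{-j}$ and $|\nabla^jf|\precsim\omega^{-1-j}$ within distance $\omega/\ell^2$ of $y$, for $j\le2m$. Then*
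$$(\pi Q)(y)=\sum_{j<m}\frac{u^j}{j!}A_j^{f*}\pi(y)+\widetilde{\mathcal O}(S\eta^m)+h^\infty\rho_k(y).$$

*(c) With $\psi$ from (4), $A_1^{\lambda s*}(\rho\psi)+\frac12A_2^{\lambda s*}\rho=0$.*

*Proof.* (a) The $j$-th derivative of $Q\phi(x)$ in $u$ is the $Q(x,\cdot)$-average of $(f(x)\cdot\nabla+\lambda\Delta)^j\phi$. A step is shorter than $\omega/\ell^2$ w.o.p. Apply Taylor's theorem.

(b) Put $\epsilon=\sqrt u$ and $x=y-\sqrt{2\lambda}\,\epsilon g$, with $g$ standard Gaussian. Then
$$(\pi Q)(y)=\mathbb E\Big[\pi(x)\exp\Big(\frac{\epsilon\,g\cdot f(x)}{\sqrt{2\lambda}}-\frac{\epsilon^2|f(x)|^2}{4\lambda}\Big)\Big].$$
Where $|g|>\ell^2$, the kernel is $\mathcal O(u^{-D/2}e^{-\ell^4/8})$. That region contributes $h^\infty\rho_k(y)$.

Where $|g|\le\ell^2$, expand in $\epsilon$ through order $2m-1$. The exponent is bounded, and each derivative costs $\widetilde{\mathcal O}(1/\omega)$. Odd terms vanish under $g\mapsto-g$. Up to negligible errors, the even coefficients are universal polynomials in the derivatives of $\pi$ and $f$ at $y$. To identify them, take $\pi,f\in C_c^\infty$, integrate against a test function, and compare with the expansion in (a).

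(c) We have $A_1^{\lambda s*}(\rho\psi)=\lambda\operatorname{div}(\rho\nabla\psi)$. Using $\rho s=\nabla\rho$ and $\partial_{ij}\rho=\rho(s_is_j+\partial_is_j)$, with summation over $i,j$,
$$A_2^{\lambda s*}\rho=\lambda^2\big[\partial_{ij}(\rho s_is_j)-\Delta^2\rho\big]=-\lambda^2\partial_{ij}(\rho\,\partial_is_j)=-2\lambda\operatorname{div}(\rho\nabla\psi).\qquad∎$$

### A.3 Reweighting Paths

For $j\ge1$, every term of $A_j^{f*}$ begins with a derivative. Removing it gives a field $U$ with
$$\operatorname{div}(\rho U)=\tfrac12A_2^{\lambda s*}(\rho\psi)+\tfrac16A_3^{\lambda s*}\rho.$$
This $U$ is a polynomial in derivatives of $\log\rho$ of total order five. So $|\nabla^jU|\precsim\omega^{-5-j}$ on $\mathcal G_t(4)$.

Let $\tilde Q_k$ be $Q_k$ with its drift replaced by $\tilde f_k=F_k+h^2U_k$ on $\mathcal G_k(2)$. Let $\Lambda_k$ be the likelihood ratio of the $\tilde Q$-chain to the $Q$-chain up to step $k$. Put
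$$\tilde\rho_k=\rho_k(1+h\psi_k)\mathbf 1_{\mathcal G_k(2)}.$$

**Lemma 7.** *There is an adapted process $\Theta_k$ with the following properties.*

*(a) The measures $\tilde\rho_k$ and $\mathbb E[\Lambda_k\Theta_k\delta_{X_k}]$ differ by $h^\infty$ in total variation.*

*(b) Surely, $|\Theta_0-1|+\sum_{i<k}|\Theta_{i+1}-\Theta_i|\precsim\eta_k$. Also $|\Lambda_k-1|\precsim\eta_k$ w.o.p., and $\mathbb E\Lambda_k^2\le2$.*

*(c) For every $\varphi\ge0$ bounded by a fixed power of $1/h$,*
$$\int\varphi\,d|q_k-\rho_k|+\int\varphi\,d|q_k-\tilde\rho_k|\precsim\eta_k\int\varphi\,d\rho_k+h^\infty.$$
*In particular, w.o.p., $X_k\in\mathcal G_k(1/2)$ for all $k$.*

*Proof.* On $\mathcal G_k(1)$, apply Lemma 6(b) to $\tilde\rho_k\tilde Q_k$ with $m=4$. By Lemma 5 and (5), each of the following is $\widetilde{\mathcal O}(\eta\varsigma\rho)$:

- the effect of replacing $h_k$ by $h$;
- every term of order at least $h^2$ that contains $v$;
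- every term of order at least $h^4$, including the remainder.

The other terms are
$$\tilde\rho_k+hA_1^{F*}\rho+h^2\Big[A_1^{\lambda s*}(\rho\psi)+\tfrac12A_2^{\lambda s*}\rho\Big]+h^3\Big[\tfrac12A_2^{\lambda s*}(\rho\psi)+\tfrac16A_3^{\lambda s*}\rho-\operatorname{div}(\rho U)\Big].$$
Both brackets vanish, and $A_1^{F*}\rho=\partial_t\rho$. Lemma 5 also gives $\tilde\rho_{k+1}=\tilde\rho_k+h\partial_t\rho+\widetilde{\mathcal O}(\eta\varsigma\rho)$. Therefore
$$\tilde\rho_k\tilde Q_k=(1+r_k)\tilde\rho_{k+1}\ \text{ on }\mathcal G_k(1),\qquad|r_k|\precsim\eta_k\varsigma_k.\tag{8}$$
Set $r_k=0$ elsewhere. Both sides have negligible mass outside $\mathcal G_k(1)$, by the last claim of Lemma 5.

Define $\Theta_0=1+h(\psi_0\mathbf 1_{\mathcal G_0(2)})(X_0)$ and $\Theta_{k+1}=\Theta_k/(1+r_k(X_{k+1}))$. The measures $\nu_k=\mathbb E[\Lambda_k\Theta_k\delta_{X_k}]$ satisfy $\nu_{k+1}=\nu_k\tilde Q_k/(1+r_k)$. Since $\sum_{i<k}\|r_i\|_\infty\precsim\eta_k$, we obtain the bound on $\Theta$, and (a) follows by induction.

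Next, $\log\Lambda_k=\sum_{i<k}(\theta_i\cdot g_i-|\theta_i|^2/2)$, where $\theta_i=\sqrt{h_i/(2\lambda)}\,(\tilde f_i-f_i)(X_i)$. By (5) and (7), $|\theta_i|^2\precsim\eta_i^2\varsigma_i$. Hence $\sum_{i<k}|\theta_i|^2\precsim\eta_k^2$ surely. Gaussian exponential martingale bounds complete (b).

By (b), $\int\varphi\,d|\nu_k-q_k|\precsim\eta_k\int\varphi\,dq_k+h^\infty$. Together with (a) and $h|\psi_k|\precsim\eta_k$, this gives (c). ∎

### A.4 Consistency and Perturbation

Write $\mathcal L_k=\Delta+s_k\cdot\nabla$.

**Lemma 8.** *Let $\phi$ be $L$-regular at step $k$, and let $Q$ be $Q_k$ or $\tilde Q_k$.*

*(a) On $\mathcal G_k(2)$, $Q\phi-\phi=\lambda h\mathcal L_k\phi+\widetilde{\mathcal O}(\vartheta_kL)+h^\infty$.*

*(b) We have*
$$\Big|\int(Q\phi-\phi)\,d\tilde\rho_k-\int\phi\,d(\rho_{k+1}-\rho_k)\Big|\precsim\eta_k\vartheta_k\int L\,d\rho_k+h^\infty.$$

*Proof.* By (5) and (7), either drift $f$ satisfies $h|f-F|\precsim\eta\vartheta$. Also $\omega\eta^2+h|v|\precsim\vartheta$. So (a) follows from Lemma 6(a) with $m=2$.

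For (b), use $m=3$ and replace $f$ by $F$. The remainder, this replacement, the term of order $h^3$, and the terms of order $h^2$ containing $v$ all satisfy the claimed bound. After integration by parts, what remains is
$$h_k\int v\cdot\nabla\phi\,d\rho_k+h_k\int\Big(h\psi A_1^{\lambda s}\phi+\frac{h_k}2A_2^{\lambda s}\phi\Big)d\rho_k.$$
By Lemma 6(c), the second term would vanish if $h_k=h$. It is therefore $\widetilde{\mathcal O}(\omega\eta^2\varsigma)\int L\,d\rho_k+h^\infty$.

Finally, $\int\phi\,d(\rho_{k+1}-\rho_k)=\int_{t_k}^{t_{k+1}}\int v\cdot\nabla\phi\,d\rho_t\,dt$. By Lemma 5, this differs from the first term by $\widetilde{\mathcal O}(\omega\varsigma h/\tau)\int L\,d\rho_k+h^\infty$, and $\omega\varsigma h/\tau\lesssim\eta\vartheta$. ∎

**Lemma 9.** *For every measurable $\hat v$,*
$$\operatorname{TV}\big(\hat P_{1-\delta}(\hat v),q_N\big)\lesssim\beta_N^{-1}\mathcal E_\mu(\hat v)^{1/2}+h^\infty.$$
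*This remains true if the integrals defining $\mathcal E_\mu$ are restricted to $\mathcal G_k(1)$.*

*Proof.* By Lemma 7(c), the set $\mathcal B_k=\{q_k>4\rho_k\}\cup\mathcal G_k(1)^c$ has negligible $q_k$-mass. Consider the hybrid chain that uses $v$ on $\mathcal B_k$ and $\hat v$ elsewhere. Since $a_t\lesssim1/\beta_N$, the chain rule gives
$$\operatorname{KL}(v\text{-chain}\,\|\,\text{hybrid})\lesssim\beta_N^{-2}\mathcal E_\mu(\hat v).$$
Pinsker's inequality bounds the total variation between their path laws. Up to $h^\infty$, the same quantity bounds the probability that the hybrid ever enters $\mathcal B_k$. Until then, the hybrid agrees with the $\hat v$-chain. ∎

## B Proof of the Upper Bound

Here $w=0$. The hypotheses of Theorem 2(a) imply (S), because $\beta_N\asymp\varepsilon$ and $\gamma\ge3-1/(2\kappa)\ge2$.

Cut $[0,1-\delta]$ at grid points into $\mathcal O(\ell)$ *blocks*, on each of which $1-t$ is comparable to the length of the block. On a block, $\beta$, $\tau$ and $\eta$ are constant up to bounded factors, and $\vartheta\lesssim h/\sqrt\tau$.

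### B.1 Displacement of Paths

**Lemma 10.** *Let $\phi$ be $L$-regular throughout a block, with $L$ bounded below by a fixed power of $h$. Then w.o.p., for all $k<k'$ in the block,*
$$|\phi(X_{k'})-\phi(X_k)|\precsim\Big(h\sum_{i=k}^{k'}L(X_i)^2\Big)^{1/2}.$$
*In particular, $|X_{k'}-X_k|\precsim\sqrt{t_{k'}-t_k}$.*

*Proof.* Define backward kernels $R_i(y,dx)=\tilde\rho_i(x)\tilde Q_i(x,y)\,dx/(\tilde\rho_i\tilde Q_i)(y)$. Let $\mathbb P^\leftarrow$ be the law of the chain run backward from the normalized $\tilde\rho_N$. On paths with $X_i\in\mathcal G_i(1/2)$ for all $i$, (8) gives
$$d\mathbb P^\leftarrow/d\mathbb P=\Lambda_N\Theta_N/\|\tilde\rho_N\|_1.$$
By Lemma 7, an event that holds w.o.p. under $\mathbb P^\leftarrow$ also holds w.o.p. under $\mathbb P$.

For $y\in\mathcal G_{i+1}(1/2)$, apply Lemma 6(b) with $m=2$ to $\pi=\tilde\rho_i(\phi-\phi(y))$. At $y$,
$$A_1^{\tilde f*}\pi=\tilde\rho_i\big(\lambda\Delta\phi+(2\lambda\nabla\log\tilde\rho_i-\tilde f_i)\cdot\nabla\phi\big).$$
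The vector in parentheses is $\lambda s_{i+1}+\widetilde{\mathcal O}(\beta/\tau+\eta/\beta)$. Hence
$$R_i\phi-\phi=\lambda h\mathcal L_{i+1}\phi+\widetilde{\mathcal O}(\vartheta L).\tag{9}$$

Let $\Delta_i=\phi(X_{i+1})-\phi(X_i)$, and define
$$m_i=\Delta_i-(Q_i\phi-\phi)(X_i),\qquad m_i'=-\Delta_i-(R_i\phi-\phi)(X_{i+1}).$$
These are forward martingale differences under $\mathbb P$ and backward ones under $\mathbb P^\leftarrow$, respectively. They satisfy
$$2\Delta_i=m_i-m_i'+(Q_i\phi-\phi)(X_i)-(R_i\phi-\phi)(X_{i+1}).$$
Sum over $k\le i<k'$, and put $V=h\sum_{i=k}^{k'}L(X_i)^2$. By Lemma 8(a) and (9), the terms $\lambda h\mathcal L_i\phi(X_i)$ telescope. The two end terms are $\widetilde{\mathcal O}(hL/\beta)=\widetilde{\mathcal O}(\sqrt V)$. The errors sum to $\widetilde{\mathcal O}(\tau^{-1/2}h\sum L(X_i))=\widetilde{\mathcal O}(\sqrt V)$, by Cauchy–Schwarz.

From a point of $\mathcal G_i(1/2)$, a forward or backward step has length $\mathcal O(\ell^2\sqrt h)$ w.o.p. Truncating and recentering at negligible cost, we may assume $|m_i|\precsim\sqrt hL(X_i)$ and $|m_i'|\precsim\sqrt hL(X_{i+1})$. For predictable bounds $c_i$, Azuma's inequality gives
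$$\mathbb P\Big(\Big|\sum m_i\Big|\ge\ell\sqrt a,\ \sum c_i^2\le a\Big)\le2e^{-\ell^2/2}.$$
The same holds for $m_i'$ under $\mathbb P^\leftarrow$. A union bound over $k$, $k'$ and dyadic values of $a$ proves the first claim. Coordinate functions give the second. ∎

### B.2 Proof of Lemma 4

Kantorovich duality gives a continuous $u$, with values in $[0,(\operatorname{diam}\mathcal K)^p]$, such that
$$\mathbb W_p^p(\nu,\nu')=\int u\,d\nu-\int u^c\,d\nu',\qquad u^c(x)=\max_y\{u(y)-|x-y|^p\}.$$
Put $\phi(x)=\max_y\{u(y)-2|x-y|^p\}$ and $g=u^c-u$. Since $u\le\phi\le u^c$,
$$\mathbb W_p^p=\int\phi\,d(\nu-\nu')-\int(\phi-u)\,d\nu-\int(u^c-\phi)\,d\nu'\le\int\phi\,d(\nu-\nu')-\int g\,d(\nu\wedge\nu').$$
The function $G(x)=\min_z\{g(z)^{1/p}+|x-z|\}$ is $1$-Lipschitz and satisfies $G^p\le g$.

Let $y_*$ attain the maximum defining $\phi(x)$, and put $R=|x-y_*|$. For any $z$, with $e=|x-z|$,
$$u^c(z)\ge\phi(x)+2R^p-(R+e)^p\ge u(z)-2e^p+2R^p-(R+e)^p.$$
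Thus $g(z)\ge R^p/2-C_pe^p$, and so $R\lesssim G(x)$. It follows that
$$\phi(x)-\phi(y)\le2\big(|y-y_*|^p-R^p\big)\lesssim|x-y|\big(G(x)+|x-y|\big)^{p-1}.$$
Exchanging $x$ and $y$, and using that $G$ is $1$-Lipschitz, completes the proof. ∎

### B.3 Proof of Theorem 2(a)

We may assume $p\ge2$, since $\gamma$ is constant for $p\le2$.

**Reduction to a test function.** By (1), the coefficient of $X_k$ in (2) is $1-\mathcal O(\eta_k)\in[0,1]$. The rest of the drift is bounded by a power of $1/h$. So $q_N$ has polynomially bounded moments. By Lemma 7(c), projecting $q_N$ and $\rho_N$ onto the ball of radius $\ell$ has negligible $\mathbb W_p$-cost.

Apply Lemma 4 on this ball, and compose $\phi$ and $G$ with the projection. Put $\Gamma^p=\int G^p\,d\rho_N$ and $z_k=\int\phi\,d(q_k-\rho_k)$. Then $z_0=0$, and Lemma 7(c) gives
$$c\,\mathbb W_p^p(q_N,\rho_N)\le z_N-\tfrac12\Gamma^p+h^\infty\tag{10}$$
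for a constant $c>0$. We omit negligible terms from now on.

**One block.** Fix a block $[k',k'']$. Let $\bar\phi$ be the convolution of $\phi$ with a smooth bump of radius $\beta$. It is $L$-regular with $L=(G+\beta)^{p-1}$, and $|\phi-\bar\phi|\lesssim\beta L$.

Let $H=(G-C'\ell\beta)_+$, where $C'$ is chosen so that $|Z_{t_k}-Z_{t_N}|\le C'\ell\beta$ w.o.p. Then, for $k$ in the block,
$$\int H^p\,d\rho_k\le\Gamma^p,\qquad L\precsim H^{p-1}+\beta^{p-1},\qquad\int L\,d\rho_k\precsim\Gamma^{p-1}+\beta^{p-1}.$$
Replace $\phi$ by $\bar\phi$ at both ends of the block using Lemma 7(c). Then apply Lemma 8(b) to $\tilde Q_k$, followed by Lemma 7(a) and the martingale property of $\Lambda$. This gives
$$z_{k''}-z_{k'}=\mathbb E\sum_{k=k'}^{k''-1}(1-\Lambda_{k''}\Theta_k)\big(\bar\phi(X_{k+1})-\bar\phi(X_k)\big)+\widetilde{\mathcal O}\big(\eta\sqrt\tau\,(\Gamma^{p-1}+\beta^{p-1})\big).$$
By summation by parts and Lemma 7(b), the sum is w.o.p. $\widetilde{\mathcal O}(\eta)\max_k|\bar\phi(X_{k''})-\bar\phi(X_k)|$. Lemma 10 bounds this by
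$$\widetilde{\mathcal O}(\eta)\Big[\sqrt\tau\,\beta^{p-1}+\Big(h\sum_kH(X_k)^{2p-2}\Big)^{1/2}\Big].$$
The exceptional event contributes negligibly, because $\bar\phi$ is bounded and $\mathbb E\Lambda_{k''}^2\le2$.

Put $I=h\sum_kH(X_k)^p$ and $H_*=\max_kH(X_k)$. Since $H$ is $1$-Lipschitz, Lemma 10 shows that w.o.p. $H(X_k)\ge H_*/2$ within time $H_*^2\ell^{-\mathcal O(1)}$ of the maximizing index. Hence $H_*^p(H_*^2\wedge\tau)\precsim I$, and
$$\Big(h\sum_kH(X_k)^{2p-2}\Big)^{1/2}\le H_*^{(p-2)/2}I^{1/2}\precsim I^{p/(p+2)}+\sqrt\tau\,(I/\tau)^{(p-1)/p}.$$
By Lemma 7(c), $\mathbb EI\lesssim\tau\Gamma^p$. Jensen's inequality now yields
$$|z_{k''}-z_{k'}|\precsim\eta\sqrt\tau\,(\Gamma^{p-1}+\beta^{p-1})+\eta\,(\tau\Gamma^p)^{p/(p+2)}.$$

**Summing the blocks.** Insert this in (10) and absorb the powers of $\Gamma$ by Young's inequality. Since $\eta^p\le\eta^{1+p/2}$,
$$\mathbb W_p^p(q_N,\rho_N)\precsim\max_{\rm blocks}\Big(\tau^{p/2}\eta^{1+p/2}+\sqrt\tau\,\eta\,\beta^{p-1}\Big).$$
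For fixed $h$, each term is a power of $\beta$, so it suffices to check the first and last blocks.

The first block gives $\mathcal O(h)$, and $h\le\varepsilon^p\ell^{-C}$. In the last block, $\beta\asymp\varepsilon$, $\tau\asymp\varepsilon^{1/\kappa}$ and $\eta\lesssim\varepsilon^{\gamma_0-2}\ell^{-C}$. Both terms are then $\mathcal O(\varepsilon^p\ell^{-C})$, because
$$\frac p{2\kappa}+(\gamma_0-2)\frac{p+2}2=p,\qquad\frac1{2\kappa}+\gamma_0-2\ge1.$$
For large $C$ we obtain $\mathbb W_p(q_N,\rho_N)\lesssim\varepsilon$. Finally, $\mathbb W_p(\rho_N,\mu)\lesssim\beta_N\asymp\varepsilon$. ∎

### B.4 Proof of Corollary 3

Take $\mu=P_n$ and $\varepsilon=n^{-1/d}$. A point outside the ball of radius $2\sqrt D$ is farther from each point of $[0,1]^D$ than the origin is. Hence
$$\mathbb W_p(\mathscr T_M(q_N),P_n)\le\mathbb W_p(q_N,P_n)\lesssim\varepsilon.$$
Lemma 9 gives $\operatorname{TV}(\hat P_{1-\delta}(\hat v),q_N)\lesssim\varepsilon^p$. The truncated laws are therefore within $2M\operatorname{TV}^{1/p}\lesssim\varepsilon$ in $\mathbb W_p$. Apply (3). ∎

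## C Proof of the Lower Bound

If all other coordinates of $\mu$ vanish, the first coordinate of (2) is the one-dimensional sampler. We may therefore take $D=1$.

Sections C.2 and C.3 use Gaussian mixtures. Section C.4 restricts them to $[0,1]$ and treats empirical fields.

### C.1 A Point Mass

For $\mu=\delta_0$, the law of $X_k$ is centered Gaussian with variance $V_k$, where
$$V_{k+1}=c_k^2V_k+2\lambda h_k,\qquad c_k=e^{-B(t_k,t_{k+1})}+u_ka_k\dot\beta_k/\beta_k.$$
Since $\delta\ge h$, we have $u_k\asymp h_k\asymp h$. Thus $0\le1-c_k\lesssim h/\beta_k^2$, with $1-c_k\asymp h/\beta_k^2$ for $t_k\ge1/2$.

It follows that $V_{k+1}\ge(1-C'h/\beta_k^2)_+V_k+ch$. Induction gives $V_k\gtrsim\beta_k^2$, so
$$\mathbb W_p(q_N,\delta_0)\gtrsim\beta_N.\tag{11}$$

If $\kappa=1/2$, then $\beta_N\ge\sqrt h$, and we set $c_0=1$. In this case (11) settles $p\le2$.

If $\kappa>1/2$, choose $c_0$ so that $c_k\le-2$ whenever $\beta_k\le2c_0\sqrt h$. When $\beta_N<c_0\sqrt h$, this holds on at least $c\,h^{1/(2\kappa)-1}$ final steps. Then $V_N\ge1$, and we are done.

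We may thus assume $\beta_N\ge c_0\sqrt h$.

### C.2 Two Modes Joined by a Bridge: $\kappa>1/2$ and $\gamma=\gamma_0$

Here $\bar p\le\gamma_0<3$, so $2<\gamma<13/5$. Let $K=\ell^{C_1}$, with $C_1$ large. The logarithmic powers hidden in $\precsim$ do not depend on $C_1$. Put
$$w=h^{1/\gamma},\qquad\eta=\frac h{w^2},\qquad\tau=w^{1/\kappa},\qquad T=\frac\tau{K^2},$$
$$\alpha=\begin{cases}K^{-2}&p\le2,\\ \eta K^{-2}&p>2,\end{cases}\qquad r=\sqrt{\alpha T}.$$
The definition of $\gamma_0$ gives $\sqrt\tau\,\eta^{1/2+1/\bar p}=w$. Each of $\eta$, $r$ and $w/r$ is at most a positive power of $h$.

By (11), we may assume $\beta_N\le w/K^4$. Take
$$\mu=\tfrac{1-\alpha}2\,\mathcal N(\tfrac12-r,w^2)+\tfrac{1-\alpha}2\,\mathcal N(\tfrac12+r,4w^2)+\alpha\,\mathcal N(\tfrac12,r^2).$$
Condition (S) holds. We work on the steps $k_*\le k\le N$, where $t_N-t_{k_*}\in[\ell T,2\ell T]$. On this window,
$$1-t\le3\ell T,\qquad\beta_t=o(w),\qquad\sum_k\vartheta_k\precsim\sqrt T.$$

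**The test function.** Write $\rho_t=\rho_t^1+\rho_t^2+\rho_t^3$ for the three weighted components. Let $x_1=t(\frac12-r)$ and $x_2=t(\frac12+r)$. Define $\phi_t$ and $T_t$ by
$$\phi_t'=\frac{\Xi_t}{\rho_t},\qquad\Xi_t(x)=\int_{-\infty}^x(\rho_t^1-\rho_t^2),\qquad-\phi_t(x_1)=\phi_t(x_2)=T_t.$$
Then $\mathcal L_t\phi_t=-\chi_t$, where $\chi_t=(\rho_t^2-\rho_t^1)/\rho_t$.

For $|x-t/2|\le3r$, we have $\rho_t\gtrsim\alpha/r$. For $|x-t/2|\le r/2$, we have $\rho_t\asymp\alpha/r$ and $\Xi_t\asymp1$. Between $x_1$ and $x_2$, $\Xi_t\ge0$.

For $|x-t/2|\ge2r$, the function $\phi_t'$ and the derivatives of it used below are at most a power of $1/h$ times $e^{-c|x-t/2|^2/w^2}$. This is negligible. Consequently,
$$T_t\asymp T,\qquad|\phi_t|\lesssim T,\qquad|\phi_t'|\lesssim r/\alpha.$$

Moreover, $|\Xi_t^{(j)}|\lesssim w^{-j}$ and $|\partial_t\Xi_t|\lesssim1/\tau$. By Lemma 5, $\phi_k$ is $L$-regular with $L=1/\rho_k$ on $|x-t_k/2|\le3r$ and $L=r$ elsewhere. Thus $\int L\,d\rho_k\lesssim r$.

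Likewise $|\partial_t\phi_t'|\precsim1/(\tau\rho_t)$ on this interval. Since $|\phi_t'(x_i)|\lesssim w$, integration gives $|\partial_t\phi_t|\precsim T/\tau=K^{-2}$.

Finally, $(\phi-T_t\chi)\rho=(\phi+T_t)\rho^1+(\phi-T_t)\rho^2+\phi\rho^3$. The Lipschitz bound on $\phi_t$ gives
$$\int|\phi_t-T_t\chi_t|\,d\rho_t+\int|\phi_t-T_t\operatorname{sign}(x-t/2)|\,d\rho_t\lesssim T(w/r+\alpha)\lesssim T/K^2.\tag{12}$$

**The equilibrium bias.** Let $y_k=\int\phi_k\,d(\tilde\rho_k-\rho_k)=h\int\phi_k\psi_k\,d\rho_k+h^\infty$. We use
$$\rho\psi=\frac\lambda2\rho''-\frac\lambda4\frac{(\rho')^2}\rho,\qquad\frac{(\rho')^2}\rho\le\sum_{i=1}^3\frac{((\rho^i)')^2}{\rho^i}.$$
Let $B_i$ be the interval of radius $\ell w$ about $x_i$. Outside $B_1\cup B_2$, the integral of $|\rho\psi|$ is $\mathcal O(\alpha/r^2)+h^\infty=o(w^{-2})$.

On $B_i$, we have $\phi_k=(-1)^iT_k(1+o(1))$, and
$$\int_{B_i}|\rho\psi|\lesssim w^{-2},\qquad\int_{B_i}\rho''=o(w^{-2}),\qquad\int_{B_i}\frac{(\rho')^2}\rho=\frac{1+o(1)}{2(iw)^2}.$$
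For the last identity, the inequality above gives the upper bound. Rescaling by $w$ and applying Fatou's lemma gives the lower bound. Hence, uniformly over the window,
$$y_k=\Big(\frac\lambda8-\frac\lambda{32}+o(1)\Big)\eta T_k\gtrsim\eta T.$$

**Relaxation.** Let $z_k=\int\phi_k\,d(q_k-\rho_k)$. Then
$$z_{k+1}-z_k=\int(\phi_{k+1}-\phi_k)\,d(q_{k+1}-\rho_{k+1})+\int(Q_k\phi_k-\phi_k)\,d(q_k-\tilde\rho_k)+E_k,$$
where $E_k$ is the error bounded in Lemma 8(b). Apply Lemma 7(c), Lemma 8 and (12). This gives
$$z_{k+1}=z_k-\frac{\lambda h}{T_k}(z_k-y_k)+\widetilde{\mathcal O}\big(\eta\,(hK^{-2}+r\vartheta_k)\big).$$
The errors sum to $\widetilde{\mathcal O}(\eta(TK^{-2}+r\sqrt T))=\widetilde{\mathcal O}(\eta T/K)$.

Also $|z_{k_*}|\precsim\eta T$, $0<\lambda h/T_k<1$, and $\prod_k(1-\lambda h/T_k)\le e^{-c\ell}$. For large $C_1$, solving the recursion gives
$$z_N\gtrsim\eta T.\tag{13}$$

**The transport cost.** If $p\le2$, the Lipschitz bound on $\phi_N$ gives
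$$\mathbb W_1(q_N,\rho_N)\gtrsim\eta T\alpha/r=\eta r=w/K^2.$$

If $p>2$, then (12), (13) and Lemma 7(c) give $(q_N-\rho_N)\{x>t_N/2\}\gtrsim\eta$. But $\rho_N\{|x-t_N/2|\le r/2\}\le\alpha+h^\infty=o(\eta)$. So every coupling moves mass of order $\eta$ by at least $r/2$, and
$$\mathbb W_p(q_N,\rho_N)\gtrsim r\eta^{1/p}=w/K^2.$$

In both cases $\mathbb W_p(\rho_N,\mu)\lesssim\beta_N\le w/K^4$. Therefore $\mathbb W_p(q_N,\mu)\gtrsim w/K^2$.

### C.3 Two Separated Modes: $\gamma=p$

By (11), we may assume $\beta_N\le h^{1/p}$. Put $w=h^{3/8}$ and
$$\mu^m=\tfrac12\mathcal N(m-\tfrac18,w^2)+\tfrac12\mathcal N(m+\tfrac18,w^2).$$
Condition (S) holds for $m\in\{1/4,3/4\}$.

We use the fact that (2) does not commute with translations. Let $F^0$ be the drift for $m=0$. By (6), $Y_k^m=X_k-t_km$ satisfies
$$Y^m_{k+1}=S_k(Y_k^m)-\zeta_km+\sqrt{2\lambda h_k}\,g_k,$$
where
$$S_k(y)=(1+j_k)y+u_kF_k^0(y),\qquad\zeta_k=h-u_k-t_kj_k.$$
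Since $b_t\ge\lambda$ and $j_k\le0$, we have $h^2\lesssim\zeta_k\le1$.

The posterior mean $\mathbb E[Y\mid Z_t=x]$ in Lemma 5 is nondecreasing in $x$, and $1-t\dot\varpi/\varpi\ge0$. Hence $(F^0)'\ge\dot\varpi/\varpi-\lambda/\varpi^2$, and $S_k$ is increasing. Therefore
$$H_k(y)=\mathbb P\big(Y_N^{1/4}>0\mid Y_k^{1/4}=y\big)$$
is nondecreasing. Telescoping gives
$$\mathbb P(Y_N^{1/4}>0)-\mathbb P(Y_N^{3/4}>0)=\sum_{k=1}^N\mathbb E\big[H_k(Y_k^{3/4}+\zeta_{k-1}/2)-H_k(Y_k^{3/4})\big].\tag{14}$$
Every term is nonnegative.

We next show that $H_k$ is far from constant at late times. Fix a smooth nondecreasing $\chi$ equal to $0$ below $-1/32$ and to $1$ above $1/32$. Write $Y=Y^{1/4}$. For $t_i\ge3/4$, Lemma 7(c) gives
$$\mathbb P(|Y_i|\le1/16)\lesssim e^{-c/\omega_i^2}+h^\infty.$$
On this event, the conditional mean and second moment of the next step are $\mathcal O(h/\omega_i^2)$. Off it, $\chi(Y_{i+1})=\chi(Y_i)$ w.o.p.

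Decompose $\chi(Y_N)-\chi(Y_k)$ into a drift and a martingale. The $L^1$ norm of the drift and the variance of the martingale are both
$$\lesssim\sum_{i\ge k}h\,\omega_i^{-2}e^{-c/\omega_i^2}+h^\infty\lesssim1-t_k.$$
So there is a constant $t_*<1$ such that $Y_k$ and $Y_N$ differ in sign with probability at most $1/20$ whenever $t_k\ge t_*$. Increasing $t_*$ if necessary, $Y_k$ lies in each of $[-1,0]$ and $[0,1]$ with probability at least $1/3$. Monotonicity then gives $H_k(1)-H_k(-1)\ge1/2$.

For $t_k\in[t_*,(1+t_*)/2]$, the density of $Y_k^{3/4}$ is bounded below by a positive constant on $[-2,2]$. Indeed, Lemma 7(c) applied to the transition density gives $q_k\ge\frac12\rho_{k-1}Q_{k-1}-h^\infty$ pointwise. On compact sets at these times, $\rho_{k-1}$ is bounded below and the drift is bounded.

Each such term of (14) is therefore $\gtrsim\zeta_{k-1}\gtrsim h^2$, and there are $\asymp1/h$ of them. For one of the two values of $m$,
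$$\big|\mathbb P(X_N>t_Nm)-\tfrac12\big|\gtrsim h.\tag{15}$$
Up to negligible mass, $\mu^m$ puts half its weight on each side of $t_Nm$, at distance at least $1/16$. Thus $\mathbb W_p(q_N,\mu^m)\gtrsim h^{1/p}$.

### C.4 Compact Support and Empirical Fields

The Wasserstein bounds above were derived from (13), the half-line estimate following it, and (15). These survive any change of $q_N$ by $o(h)$ in total variation.

Let $\mu'$ be the chosen mixture conditioned on $[0,1]$. The removed mass and its fixed moments are at most $e^{-h^{-c}}$ for some $c>0$. Hence $\mathbb W_p(\mu,\mu')$ is negligible. By (1), so is $v_{\mu'}-v_\mu$ on $\mathcal G_k(1)$. Lemma 9 transfers the lower bound to $\mu'$.

Now draw $n\ge h^{-5}$ points from $\mu'$. At a point $x$, write the posterior mean for $\mu'$ as $A/\rho$, and the empirical one as $\hat A/\hat\rho\in[0,1]$. Then
$$\frac{\hat A}{\hat\rho}-\frac A\rho=\frac{(\hat A-A)-(\hat A/\hat\rho)(\hat\rho-\rho)}\rho.$$
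Both $\hat A$ and $\hat\rho$ are sample means with variance $\mathcal O(\rho/(n\beta_k))$. So the mean square of this difference is $\mathcal O(1/(n\beta_k\rho))$.

The set $\mathcal G_k(1)$ has length $\mathcal O(\ell)$. By (1), the restricted loss in Lemma 9 has expectation
$$\widetilde{\mathcal O}\big(1/(n\beta_N\delta)\big)=\widetilde{\mathcal O}(h^{7/2}).$$
The expected total variation error is therefore $\widetilde{\mathcal O}(h^{5/4})$. By Markov's inequality, it is $o(h)$ with probability $1-o(1)$. For the point mass, the empirical and population fields coincide. This completes the proof of Theorem 2(b). ∎
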